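\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\til}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\frbox}[1]{\medskip\noindent\fbox{\parbox{0.97\textwidth}{\small #1}}\medskip}

\title{Approximation Thresholds for Dynamic Interventions\\ in Networked Contagions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a planner with a per-round budget can maximize total payments over $T$ rounds of the dynamic Eisenberg--Noe model. For discrete interventions, Papachristou, Banerjee and Kleinberg stated an approximation ratio of $1-\beta$, where $\beta$ is the worst-case financial connectivity, and asked whether and by how much it can be improved. We determine the order of the best ratio as $\beta\to1$ for every fixed horizon, assuming $\mathrm P\ne\mathrm{NP}$, a given sample path, and a budget written in unary. The best ratio tends to $1-1/e$ for $T=1$, is $\Theta\big((1-\beta)\log\frac1{1-\beta}\big)$ for $T=2$, and is $\Theta(1-\beta)$ for $T\ge3$, with a leading constant that tends to $1$ as $T$ grows. For $T\ge2$ the same holds for fractional interventions, where the leading constant for $T=2$ is exactly $1$. For every horizon we also strengthen $1-\beta$ to the reciprocal of the largest node depth, which is never smaller and can be larger by an unbounded factor. This last guarantee uses one extra unit of budget per round in a single case: discrete interventions with non-integer data and unbounded $T$.
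\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation.} A dollar given to a defaulting member of a financial network is passed to its creditors, who pass it on in turn. A planner with a limited budget wants to place each dollar where it will settle many debts. When debts accumulate over time, today's intervention also changes tomorrow's network, because it changes which debts remain and the proportions in which payments are split. We ask how much of this network effect an efficient planner can capture.

\head{The Dynamic Intervention Problem.} Papachristou, Banerjee and Kleinberg \cite{PBK23} formalized the problem in a multi-round version of the Eisenberg--Noe (EN) model \cite{EN01}. Their approximation theorem for discrete interventions \cite[Theorem 2]{PBK23} states a ratio of $1-\beta$, where $\beta$ is the largest fraction of a node's debt that is owed inside the network. For a general budget it bounds this ratio below by $\delta_b/(T\Delta)$, where $\delta_b$ is the smallest new external liability and $\Delta$ is the largest total of new liabilities in a round. The guarantee vanishes as $\beta\to1$, which is the regime of strong contagion. They leave open whether it can be improved, and by how much, even for $T=1$.

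\head{Our Technical Contributions.} We answer this question in the regime $\beta\to1$. Table~\ref{tab:results} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Horizon & Interventions & Ratio achieved (Theorem~\ref{thm:alg}) & NP-hard to beat (Theorem~\ref{thm:hard})\\
\midrule
$T=1$ & discrete & $\max\{1-1/e,\ 1/\kappa\}$ & $1-\beta/e$\\
$T=2$ & discrete & $(1-1/e-o(1))\,\eps\ln(1/\eps)$ & $(1+o(1))\,\eps\ln(1/\eps)$\\
$T=2$ & fractional & $(1-o(1))\,\eps\ln(1/\eps)$ & $(1+o(1))\,\eps\ln(1/\eps)$\\
fixed $T\ge3$ & both & $1/\kappa\ge\eps$ & $(1+O(1/T+\eps))\,\eps$\\
\bottomrule
\end{tabular}
\caption{\small\em Here $\eps=1-\beta$ is the ratio stated in \cite{PBK23}, $\kappa$ is the largest node depth, and $o(1)$ refers to $\eps\to0$. The algorithms are given the sample path and run in time polynomial in the input size and the budget. The hard instances allow interventions at only some of the nodes, as the model permits.}
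\label{tab:results}
\end{table}

Thus the ratio improves by an unbounded factor for one and for two rounds. From three rounds on, a guarantee that depends only on $\beta$ can improve by at most a constant factor. A guarantee in terms of node depth can improve by more, and we prove one for all horizons. It implies the bound $\delta_b/\Delta$, with no loss in $T$.

Our algorithms are deterministic. They respect the budget exactly, except that one extra unit per round is used for discrete interventions with non-integer data and unbounded $T$. The analysis in \cite{PBK23} allows an excess of order $\sqrt n$ times the per-node cap. At the cost of a factor $2$, our ratios are also attained by feasible policies that do not know the future (Theorem~\ref{thm:online}). We do not rely on the theorems of \cite{PBK23}. Their argument has a gap for $T\ge2$, which we describe in Section~\ref{sec:alg}.

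\subsection{Related Work}

\noindent\textbf{Static Interventions.} For $T=1$ the fractional problem is a linear program; see, e.g., \cite{KKZ22}. Papachristou and Kleinberg \cite{PK22} proved the discrete problem NP-hard by a reduction from Set Cover. They obtained the ratio $1-\beta-o(1)$ from a conservation-of-money inequality, and our Lemma~\ref{lem:sandwich} extends that idea over time. Node depth is due to Glasserman and Young \cite{GY15}. T.~Banerjee and Feinstein \cite{BF22} proved that clearing payments are submodular in the external assets. Our one-round algorithm simply combines this fact, which \cite{PK22,PBK23} do not use, with the greedy algorithm of \cite{NWF78}. The main new work in this paper concerns $T\ge2$.

\head{Dynamic Clearing.} Barratt and Boyd \cite{BB23} obtain convex multi-period problems by dropping proportional payments. Calafiore, Fracastoro and Proskurnikov \cite{CFP22} fix the relative liability matrix and optimize the payments together with the interventions. Friedetzky et al.\ \cite{FKM24} prove hardness for scheduling payments in a model with debt intervals. Leon and Etesami \cite{LE26} bound regret in a model with quadratic costs and no budget. We know of no earlier improvement of the ratio in \cite{PBK23}, and of no inapproximability result for its objective. Our comparisons refer to the arXiv version of that paper; we were unable to consult the later manuscript \cite{PBK24}.

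\head{Hardness of Approximation.} Our two-round reduction uses many-prover agreement tests in the style of Feige \cite{Fei98}. To handle fractional solutions we hide each question among random ones, an idea from \cite{FK94} and from the fortification of games \cite{Mos14,BSVV15}. Lemma~\ref{lem:game} is close in spirit to the relaxations for expanding games of Dinur and Steurer \cite{DS14}.

\section{Setting}\label{sec:model}

\noindent\textbf{Notation.} Inequalities between vectors, the minimum $\wedge$ and the positive part $(\cdot)^+$ act coordinate-wise. The nodes are $[n]=\{1,\dots,n\}$, and the index $0$ stands for the outside world.

\subsection{Network Dynamics}

We use the model of \cite{PBK23} and fix a sample path of the environment. In round $t\in[T]$, node $i$ receives external assets $c_i(t)\ge0$. It also incurs liabilities $\ell_{ij}(t)\ge0$ to nodes $j\ne i$ and $\ell_{i0}(t)=b_i(t)$ to the outside. Write $d_i(t)=\sum_{j=0}^n\ell_{ij}(t)$ and $h_i(t)=\sum_{s\le t}d_i(s)$. If $\til P_i(t)$ denotes the payment of $i$, the outstanding liabilities are
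\[
p_{ij}(t)=\ell_{ij}(t)+p_{ij}(t-1)\Big(1-\frac{\til P_i(t-1)}{P_i(t-1)}\Big),
\qquad P_i(t)=\sum_{j=0}^np_{ij}(t),
\]
where $p_{ij}(0)=0$ and $0/0=0$. Hence $P(t)=d(t)+P(t-1)-\til P(t-1)$, as in \cite[Equation (1a)]{PBK23}. Initial debts can be merged into round $1$. The relative liability matrix $A(t)$ has entries $a_{ij}(t)=p_{ij}(t)/P_i(t)$ for $i,j\in[n]$.

A \emph{schedule} $Z=(Z(1),\dots,Z(T))$ is \emph{feasible} if $\zero\le Z(t)\le L$ and $\one^\top Z(t)\le B$ for all $t$. In the \emph{discrete} problem, $Z$, the caps $L$ and the budget $B$ are integral. In the \emph{fractional} problem they need not be.

\begin{assumption}[External liabilities]
$b_i(t)>0$ whenever $d_i(t)>0$.
\end{assumption}

\begin{assumption}[Maximal clearing]\label{as:max}
$\til P(t)$ is the unique solution of $\til P(t)=P(t)\wedge\big(A(t)^\top\til P(t)+c(t)+Z(t)\big)$.
\end{assumption}

Cash that is not spent in a round is not carried over. The reward in round $t$ is $R(t)=\one^\top\til P(t)$. The value of a schedule is $V(Z)=\sum_tR(t)$, and $\OPT$ is the largest value of a feasible schedule. Data are rational, and ``polynomial time'' means polynomial in the input size and $B$. Our hard instances have polynomially bounded $B$. They can also be made to satisfy $b_i(t)>0$ for all $i,t$, which \cite{PBK23} require.

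\subsection{Connectivity and Node Depth}

The \emph{connectivity} and the \emph{largest node depth} of an instance are
\[
\beta=\sup_{Z,t}\|A(t)\one\|_\infty,\qquad
\kappa=\sup_{Z,t}\|(I-A(t))^{-1}\one\|_\infty,
\]
where $Z$ ranges over feasible schedules.\footnote{The statement in \cite{PBK23} does not name the schedule along which $\beta$ is measured; the proof there uses the round-by-round fractional solution. After the supremum over sample paths, the two readings agree if the network starts without debt and every environment can occur in the first round.} A nonzero row of $A(t)$ is a convex combination of the rows $(\ell_{ij}(s)/d_i(s))_j$ with $s\le t$. Therefore, with $\delta_b=\min_{i,t}b_i(t)$ and $\Delta=\max_t\one^\top d(t)$,
\begin{equation}\label{eq:params}
\frac1\kappa\ \ge\ 1-\beta\ \ge\ \min_{i,t:\,d_i(t)>0}\frac{b_i(t)}{d_i(t)}\ \ge\ \frac{\delta_b}\Delta .
\end{equation}
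The first inequality can be far from tight. In a bipartite network where the nodes on one side owe at least half of their debt outside, $\kappa\le4$ however close $\beta$ is to $1$.

Our guarantees hold on every sample path. In a random environment they therefore hold in expectation, with $\beta$ and $\kappa$ replaced by their suprema over paths. This is the form used in \cite{PBK23}.

\section{Approximation Algorithms}\label{sec:alg}

The algorithm of \cite{PBK23} solves one linear program per round and rounds the solutions. Its analysis treats the resulting fractional schedule as globally optimal, which it need not be. Take two nodes with no internal debts, and let $T=2$, $B=1$, $L=(1,1)$, $b(1)=(1,2)$ and $c(2)=(1,0)$. All other data are zero or negligible. The first program has the optimal solution $Z(1)=(1,0)$, which rounding leaves unchanged and which leads to value $2$. Giving both units to the second node has value $3$, although $\beta=0$. We therefore plan across rounds.

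\subsection{Decoupling the Nodes}

For $z\in\mathbb R_{\ge0}^T$ define
\[
g_i(z)=\min_{0\le s\le T}\Big\{h_i(s)+\sum_{t>s}\big(c_i(t)+z(t)\big)\Big\},
\qquad G(Z)=\sum_ig_i(Z_i).
\]
This is what the nodes would pay if they received nothing from each other. It does not involve the matrices $A(t)$, yet it controls the true value.

\begin{lemma}\label{lem:sandwich}
Every schedule $Z\ge\zero$ satisfies $V(Z)\ge G(Z)$. Every feasible schedule satisfies $V(Z)\le\kappa\,G(Z)$.
\end{lemma}

\begin{lemma}\label{lem:maxG}
Let $G^*$ be the maximum of $G$ over feasible schedules. A feasible maximizer can be found in polynomial time if interventions are fractional, or if $T$ is fixed, or if all $c_i(t)$ and $d_i(t)$ are integers. In the remaining case one can find, in polynomial time, an integral $Z$ with $\zero\le Z(t)\le L$, $\one^\top Z(t)\le B+1$ and $G(Z)\ge G^*$.
\end{lemma}

\subsection{Exploiting the Network over Short Horizons}

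Old debts that were left unpaid can divert money from a long chain of payments. The next lemma shows that cutting the payments by a large factor takes a logarithmically large amount of old debt.

\begin{lemma}[Dilution]\label{lem:dilution}
Consider two one-round networks with the same assets and with connectivity below $1$. Suppose that their liabilities satisfy $p'_{ij}\ge p_{ij}$ for all $i\in[n]$ and $0\le j\le n$. Let $R,R'$ be their total payments, let $D=\sum_i(P_i'-P_i)$, and suppose that the first network has node depths at most $\kappa$. Then for every $\zeta>0$,
\[
R\le e^\zeta R'+\kappa D/\zeta .
\]
\end{lemma}

\frbox{\textbf{Algorithm 1:} \emph{Planning Interventions on a Sample Path}

\smallskip
\textbf{One-Round}($t$)
\begin{compactenum}
\item For fractional interventions, maximize $R(t)$ by linear programming.
\item For discrete interventions, allocate up to $B$ units one at a time. Give each unit to a node below its cap at which it increases $R(t)$ most.
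\end{compactenum}
\smallskip
\textbf{Plan}
\begin{compactenum}
\item Compute the schedule of Lemma~\ref{lem:maxG}. If $T\ge3$, return it.
\item For each $t\le T$, let $Z^{(t)}$ use \textbf{One-Round}($t$) in round $t$ and make no other intervention.
\item Return the schedule of largest value among those computed.
\end{compactenum}}

\begin{theorem}\label{thm:alg}
Let $\alpha=1$ for fractional interventions and $\alpha=1-1/e$ for discrete ones. Algorithm 1 runs in polynomial time, and its output $Z$ satisfies the following.
\begin{compactenum}
\item For every $T$, $V(Z)\ge\OPT/\kappa\ge(1-\beta)\OPT\ge(\delta_b/\Delta)\OPT$.
\item For $T=1$, $V(Z)\ge\alpha\,\OPT$.
\item For $T=2$ and every $\zeta>0$,
\[
V(Z)\ge\frac{\alpha}{1+e^\zeta+\kappa/\zeta}\,\OPT .
\]
In particular, the ratio is at least $(\alpha-o(1))(1-\beta)\ln\frac1{1-\beta}$ as $\beta\to1$.
\end{compactenum}
The schedule is feasible, with one exception. If interventions are discrete, $T$ is unbounded and the data are not integral, it may spend $B+1$ per round.
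\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. For two rounds the argument is a dichotomy. If the optimal schedule clears much debt in round $1$, then $Z^{(1)}$ earns a comparable amount. If it clears little, then by Lemma~\ref{lem:dilution} skipping round $1$ does limited damage, and $Z^{(2)}$ does well.

\subsection{Policies without Foresight}

Call a policy \emph{online} if it chooses $Z(t)$ knowing only the data of rounds $1,\dots,t$.

\begin{theorem}\label{thm:online}
Suppose that a feasible policy ensures $R(t)\ge\max_z\sum_i\min\{P_i(t),z_i\}$ in every round, where $z$ ranges over feasible one-round allocations. Then its value is at least $\OPT/(2\kappa)$. The online policy that plays a maximizing $z$ has this property, and so does the myopic policy that maximizes $R(t)$. For $T=2$, a randomized online policy achieves in expectation half the ratio of Theorem~\ref{thm:alg}(3).
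\end{theorem}

\section{Hardness of Approximation}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix a rational $\beta\in(0,1)$ and let $\eps=1-\beta$. On deterministic instances of connectivity at most $\beta$, with caps $L_i=0$ allowed, it is NP-hard to achieve the following ratios.
\begin{compactenum}
\item For $T=1$ and discrete interventions: $1-\beta/e+\delta$, for any fixed $\delta>0$.
\item For $T=2$ and either kind of intervention: $(1+\delta)\,\eps\ln(1/\eps)$, for any fixed $\delta>0$, provided that $\eps$ is small enough in terms of $\delta$.
\item For fixed $T\ge3$, $\beta\ge1/2$ and either kind of intervention: $(1+C/T+C\eps)\,\eps$, where $C$ is an absolute constant. This holds even if each node splits its new liabilities in the same proportions in every round.
\end{compactenum}
\end{theorem}

The reduction for $T=2$ blocks a chain of payments with about $\ln(1/\eps)$ units of old debt per unit of cash, the amount that Lemma~\ref{lem:dilution} calls for. Unblocking many chains requires solving a Label Cover instance. The reduction for $T\ge3$ uses a different effect: a debt paid before the creditor needs the money is no longer available to carry cash later. The restriction in part 3 is Condition 1 of \cite{PBK23}. Under it, the fractional problem is a linear program if the planner may also dictate the payments \cite[Appendix B]{PBK23}. So the fractional hardness in part 3 comes from maximal clearing.

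Theorems~\ref{thm:alg} and~\ref{thm:hard} together give the thresholds.

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$ and fix $T$. Let $\rho_T(\beta)$ be the supremum of the ratios achievable in polynomial time by feasible discrete schedules on instances of connectivity at most $\beta$. As $\eps=1-\beta\to0$ through rational values,
\[
\rho_1\to1-1/e,\qquad \rho_2=\Theta\big(\eps\ln(1/\eps)\big),\qquad
\eps\le\rho_T\le(1+C/T+C\eps)\,\eps\quad(T\ge3).
\]
For fractional interventions, $\rho_2=(1+o(1))\,\eps\ln(1/\eps)$, and the same bounds hold for $T\ge3$.
\end{corollary}

\section{Conclusion}

The approximability of dynamic interventions changes twice with the horizon. It is constant for one round, a logarithmic factor better than $1-\beta$ for two rounds, and of order $1-\beta$ afterwards.

Some gaps remain. For discrete interventions and $T=2$, the leading constant lies between $1-1/e$ and $1$. We have not determined the exact threshold for $\beta$ bounded away from $1$. For instance, when $T=1$ and $\beta\le1/e$ we only place it between $1-\beta$ and $1-\beta/e$. It is also open whether better ratios are possible when there are no per-node caps, or when nodes keep their unspent cash.

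\begin{thebibliography}{BSVV15}\small
\bibitem[AK00]{AK00} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.} 237, 2000.
\bibitem[ALM+98]{ALM98} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem[BB23]{BB23} S. Barratt and S. Boyd. Multi-period liability clearing via convex optimal control. \emph{Optim. Eng.} 24, 2023.
\bibitem[BF81]{BF81} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3, 1981.
\bibitem[BF22]{BF22} T. Banerjee and Z. Feinstein. Pricing of debt and equity in a financial network with comonotonic endowments. \emph{Oper. Res.} 70, 2022. arXiv:1810.01372, Proposition A.6.
\bibitem[BSVV15]{BSVV15} A. Bhangale, R. Saptharishi, G. Varma and R. Venkat. On fortification of projection games. arXiv:1504.05556.
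\bibitem[CC06]{CC06} M. Chleb\'ik and J. Chleb\'ikov\'a. Complexity of approximating bounded variants of optimization problems. \emph{Theoret. Comput. Sci.} 354, 2006.
\bibitem[CFP22]{CFP22} G. Calafiore, G. Fracastoro and A. Proskurnikov. Control of dynamic financial networks. \emph{IEEE Control Syst. Lett.} 6, 2022.
\bibitem[DS14]{DS14} I. Dinur and D. Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014.
\bibitem[DV12]{DV12} S. Dobzinski and J. Vondr\'ak. On the hardness of welfare maximization in combinatorial auctions with submodular valuations. arXiv:1202.2792.
\bibitem[EN01]{EN01} L. Eisenberg and T. Noe. Systemic risk in financial systems. \emph{Management Sci.} 47, 2001.
\bibitem[Fei98]{Fei98} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem[FK94]{FK94} U. Feige and J. Kilian. Two prover protocols: low error at affordable rates. \emph{STOC}, 1994.
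\bibitem[FKM+24]{FKM24} T. Friedetzky, D. Kutner, G. Mertzios, I. Stewart and A. Trehan. Payment scheduling in the interval debt model. arXiv:2403.02198.
\bibitem[GY15]{GY15} P. Glasserman and H. P. Young. How likely is contagion in financial networks? \emph{J. Banking \& Finance} 50, 2015.
\bibitem[KKZ22]{KKZ22} P. Kanellopoulos, M. Kyropoulou and H. Zhou. Optimal bailouts and strategic debt forgiveness in financial networks. arXiv:2202.10986.
\bibitem[LE26]{LE26} V. Leon and S. R. Etesami. Learning to inject liquidity: online control of financial networks under unpredictable shocks. arXiv:2612.31596.
\bibitem[Mos14]{Mos14} D. Moshkovitz. Parallel repetition from fortification. \emph{FOCS}, 2014.
\bibitem[NWF78]{NWF78} G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Programming} 14, 1978.
\bibitem[PBK23]{PBK23} M. Papachristou, S. Banerjee and J. Kleinberg. Dynamic interventions for networked contagions. \emph{WWW}, 2023. arXiv:2205.13394.
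\bibitem[PBK24]{PBK24} M. Papachristou, S. Banerjee and J. Kleinberg. Optimal resource allocation for remediating networked contagions. SSRN, 2024.
\bibitem[PK22]{PK22} M. Papachristou and J. Kleinberg. Allocating stimulus checks in times of crisis. \emph{WWW}, 2022. arXiv:2106.07560.
\bibitem[Raz98]{Raz98} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We begin with known facts about a single round \cite{EN01,GY15,BF22}.

\begin{lemma}\label{lem:static}
Let $A\ge0$ have row sums below $1$. For $w\ge\zero$, let $x(w)$ solve $x=P\wedge(A^\top x+w)$.
\begin{compactenum}[(a)]
\item If $\zero\le y\le P\wedge(A^\top y+w)$, then $y\le x(w)$. Hence, for fixed $A$, $x$ is nondecreasing in $w$ and in $P$.
\item If $y\le A^\top y+w$, then $\one^\top y\le w^\top(I-A)^{-1}\one$. This applies to $y=x(w)$.
\item For $z\ge\zero$, $x(w+z)-x(w)$ is nonincreasing in $w$. In particular, $x(w+z)\le x(w)+x(z)$.
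\end{compactenum}
\end{lemma}

\begin{proof}
The clearing map is monotone and is an $\ell_1$-contraction. Its iterates from $y$ increase to $x(w)$, which gives (a). For (b), multiply $(I-A^\top)y\le w$ by $\one^\top(I-A^\top)^{-1}\ge0$. For (c), let $s=A^\top x(w)+w-x(w)\ge\zero$. The difference $y=x(w+z)-x(w)\ge\zero$ satisfies $y=(P-x(w))\wedge(A^\top y+z+s)$. We may drop $s$, since $s_i>0$ only where $P_i=x_i(w)$. So $y$ is the clearing vector for assets $z$ and debts $P-x(w)$. These debts are nonincreasing in $w$, and (a) applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sandwich}}

Let $s$ be the last round in which node $i$ pays in full, or $0$ if there is none. By the end of round $s$ it has paid $h_i(s)$. In each later round it defaults, and so pays at least $c_i(t)+Z_i(t)$. Its total payment is thus at least $g_i(Z_i)$.

For the upper bound, let $y(t)=\big(\til P(t)-A(t)^\top\til P(t)\big)^+$. Lemma~\ref{lem:static}(b) gives $R(t)\le\kappa\,\one^\top y(t)$. We have both $y_i(t)\le\til P_i(t)$ and $y_i(t)\le c_i(t)+Z_i(t)$. For any $s$, use the first bound for $t\le s$ and the second for $t>s$. Since $\sum_{t\le s}\til P_i(t)\le h_i(s)$, this gives $\sum_ty_i(t)\le g_i(Z_i)$. \qed

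\subsection{Proof of Lemma~\ref{lem:maxG}}

\noindent\emph{The exact cases.} For fractional interventions, maximizing $G$ is a linear program. For fixed $T$, use dynamic programming over the nodes, with the vector of spent budgets in $\{0,\dots,B\}^T$ as the state. For integer data, build a flow network with the following arcs:
\begin{compactitem}
\item from the source to each round $t$, with capacity $B$, and from $t$ to each $(i,t)$, with capacity $L_i$;
\item from the source to $(i,t)$, with capacity $c_i(t)$, and from $(i,t)$ to the sink, with capacity $d_i(t)$;
\item from $(i,t)$ to $(i,t-1)$, with infinite capacity.
\end{compactitem}
With supplies $c_i(t)+Z_i(t)$, the minimum cut in the part belonging to $i$ is $g_i(Z_i)$. An integral maximum flow therefore gives a maximizer.

\medskip\noindent\emph{A relaxation for the remaining case.} We may assume $L_i\le B$. Put $a_i(s)=h_i(s)+\sum_{t>s}c_i(t)$. For $0\le r\le T$, let $H_i(r)$ be the value of $g_i$ when $i$ gets nothing in the last $r$ rounds and $L_i$ in every earlier round. The function $g_i$ is nondecreasing and $1$-Lipschitz in each coordinate, so $0\le H_i(r-1)-H_i(r)\le L_i$. Also $H_i(r)\le a_i(T-r)$. Define
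\[
D_i(v,r)=\lceil v-H_i(r)\rceil^+,\qquad
\Omega_i=\{v\in[H_i(T),H_i(0)]: v-a_i(s)\in\mathbb Z\text{ for some }s\}.
\]
Then $|\Omega_i|\le(T+1)(TB+1)$. If $Z$ is feasible and integral, then $v=g_i(Z_i)$ lies in $\Omega_i$, and $i$ receives at least $D_i(v,r)$ units in the last $r$ rounds. So the following program has value at least $G^*$:
\[
\max_{y\ge0}\ \sum_i\sum_{v\in\Omega_i}v\,y_{iv}
\quad\text{s.t.}\quad \sum_vy_{iv}=1\ \ (i\in[n]),\qquad
\sum_{i,v}D_i(v,r)\,y_{iv}\le Br\ \ (r\in[T]).
\]

Among its optimal solutions, take one that minimizes $\sum v^2y_{iv}$. Suppose that the support of some node contains $v$ and $v'>v+1$. Move a small mass from $v$ to $v+1$, and the same mass from $v'$ to $v'-1$. Both new values lie in $\Omega_i$, and the objective is unchanged. No constraint is violated, because $(\cdot)^+$ is convex and $\lceil v'-H_i(r)\rceil\ge\lceil v-H_i(r)\rceil+1$. But $\sum v^2y_{iv}$ decreases, a contradiction. Hence $D_i(\cdot,r)$ varies by at most $1$ on the support of each node.

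\medskip\noindent\emph{Rounding.} We round iteratively, in the manner of Beck and Fiala \cite{BF81}. For $r=T,T-1,\dots,0$, replace $y$ by an optimal vertex of the program that is restricted to the current support and keeps only the budget constraints $1,\dots,r$. The objective never decreases. The vertex at stage $r$ has at most $n+r$ positive coordinates, so at most $r$ nodes are undecided. Later stages therefore raise the left side of constraint $r$ by at most $r$. At stage $0$ we obtain values $v_i$ with
\[
\sum_iv_i\ge G^*,\qquad \sum_iD_i(v_i,r)\le(B+1)r\quad(r\in[T]).
\]

\noindent\emph{Building the schedule.} Set $Z_i(T-r+1)=D_i(v_i,r)-D_i(v_i,r-1)\in\{0,\dots,L_i\}$. Since $D_i(v_i,0)=0$, node $i$ receives $D_i(v_i,r)\ge v_i-a_i(T-r)$ units in the last $r$ rounds. Thus $g_i(Z_i)\ge v_i$. Moreover, every suffix of the rounds spends at most $B+1$ per round on average.

If some round spends more than $B+1$, let $t$ be the last such round. Some round $t'>t$ spends at most $B$, and so $Z_i(t)>Z_i(t')$ for some $i$. Move one unit of $i$ from $t$ to $t'$. This respects the cap and does not decrease $g_i$. It also preserves the bound on suffixes, since every round after $t$ still spends at most $B+1$. The total excess drops by one, so repeating this step gives the required schedule. \qed

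\subsection{Proof of Lemma~\ref{lem:dilution}}

Let $w$ be the assets and $x$ the clearing vector of the first network. Choose $\phi_i\in[0,1]$ with $x_i=\phi_i\,(w+A^\top x)_i$. Give each walk $\pi=(i_1,\dots,i_r)$ the weight
\[
\mu(\pi)=w_{i_1}\phi_{i_1}\prod_{l=2}^ra_{i_{l-1}i_l}\phi_{i_l}.
\]
Expanding the linear system for $x$ shows that $x_i$ is the total weight of the walks ending at $i$. So $R=\sum_\pi\mu(\pi)$. We use two properties of these weights.
\begin{compactenum}[(i)]
\item The walks that have $\pi$ as a prefix have total weight at most $\kappa\mu(\pi)$.
\item Any prefix-free family of such walks has total weight at most $\mu(\pi)$. This holds because the one-step extensions of any walk weigh no more in total than the walk itself.
\end{compactenum}
Let $u_i=\ln(P'_i/P_i)$ if $P_i>0$, and $u_i=0$ otherwise. Then $a'_{ij}\ge e^{-u_i}a_{ij}$ and $\sum_iu_ix_i\le\sum_iu_iP_i\le D$. Write $H(\pi)=\sum_lu_{i_l}$, and let $\pi^-$ be $\pi$ without its last node. The empty walk has $H=0$.

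\medskip\noindent\emph{Walks with $H(\pi^-)\le\zeta$.} Let $y_i$ be the sum of $\mu(\pi)e^{-H(\pi^-)}$ over all walks ending at $i$. Then $y\le x\le P'$ and
\[
y_i=\phi_i\Big(w_i+\sum_ja_{ji}e^{-u_j}y_j\Big)\le w_i+(A'^\top y)_i .
\]
Lemma~\ref{lem:static}(a) gives $\one^\top y\le R'$. So the walks with $H(\pi^-)\le\zeta$ have total weight at most $e^\zeta R'$.

\medskip\noindent\emph{The other walks.} Each of them has a prefix in the family $\mathcal S$ of prefix-minimal walks $\sigma$ with $H(\sigma)>\zeta$. This family is prefix-free. Write $H(\sigma)$ as a sum over the prefixes of $\sigma$ and apply (ii):
\[
\zeta\sum_{\sigma\in\mathcal S}\mu(\sigma)
\le\sum_{\sigma\in\mathcal S}\mu(\sigma)H(\sigma)
=\sum_\pi u_{\mathrm{end}(\pi)}\sum_{\substack{\sigma\in\mathcal S\\ \pi\text{ prefix of }\sigma}}\mu(\sigma)
\le\sum_iu_ix_i\le D .
\]
By (i), the other walks have total weight at most $\kappa D/\zeta$. \qed

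\subsection{Proof of Theorem~\ref{thm:alg}}

Let $Z^*$ be an optimal schedule. Lemmas~\ref{lem:sandwich} and~\ref{lem:maxG} give $V(Z)\ge G^*\ge G(Z^*)\ge\OPT/\kappa$. With \eqref{eq:params} this proves part 1. The claim about the budget is that of Lemma~\ref{lem:maxG}.

Next, \textbf{One-Round} earns at least $\alpha$ times the best reward available in its round. In the fractional case this follows from Lemma~\ref{lem:static}(a). In the discrete case, represent node $i$ by $\min\{L_i,B\}$ items worth one unit each. By Lemma~\ref{lem:static}(a) and (c), the reward is a nonnegative monotone submodular function of the chosen items. The greedy algorithm maximizes such a function within $1-1/e$ under a cardinality constraint \cite{NWF78}. This proves part 2.

For part 3, let $R_1^*,R_2^*$ be the rewards of $Z^*$. Then $R_1^*\le V(Z^{(1)})/\alpha$. Making no intervention in round $1$ can only lower each first-round payment. So the second-round liabilities under $Z^{(2)}$ dominate those under $Z^*$ entry by entry, with total excess $D\le R_1^*$. Let $R'$ be the reward from playing $Z^*(2)$ in this larger network. Then $R'\le V(Z^{(2)})/\alpha$, and Lemma~\ref{lem:dilution} gives
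\[
\OPT=R_1^*+R_2^*\le R_1^*+e^\zeta R'+\frac{\kappa R_1^*}\zeta
\le\Big(1+e^\zeta+\frac\kappa\zeta\Big)\frac{V(Z)}\alpha .
\]
For the last claim, let $\eps=1-\beta$, use $\kappa\le1/\eps$, and take $\zeta=\ln(1/\eps)-2\ln\ln(1/\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:online}}

We use the usual charging argument for greedy allocation. Let $P,\til P$ be the trajectory of the policy and $V$ its value. Let $Z^*$ be optimal, and put $m_i(t)=\min\{P_i(t),Z_i^*(t)\}$. Let $s$ be the last round in which $\til P_i(s)=P_i(s)$ or $Z_i^*(s)\ge P_i(s)$, or $0$ if there is none. If $s>0$, then
\[
h_i(s)=\sum_{t<s}\til P_i(t)+P_i(s)\le\sum_{t\le s}\til P_i(t)+m_i(s).
\]
For $t>s$ we have $c_i(t)\le\til P_i(t)$ and $Z_i^*(t)=m_i(t)$. Hence $g_i(Z_i^*)\le\sum_t(\til P_i(t)+m_i(t))$. By hypothesis $\sum_im_i(t)\le R(t)$. So $G(Z^*)\le2V$, and Lemma~\ref{lem:sandwich} gives $\OPT\le2\kappa V$.

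Playing $z$ makes each node pay at least $\min\{P_i(t),z_i\}$, so both named policies satisfy the hypothesis. For $T=2$, choose between $Z^{(1)}$ and $Z^{(2)}$ by a fair coin. Both are online, and the proof of Theorem~\ref{thm:alg}(3) uses only these two schedules. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

\noindent\emph{Conventions.} We say that $i$ \emph{incurs $d$ toward $j$} when $\beta d$ is added to $\ell_{ij}$ and $\eps d$ to $b_i$. Every debt below is of this form or is purely external. So the connectivity is at most $\beta$, and all node depths are at most $1/\eps$. Debts, assets and caps that are not mentioned are zero.

An \emph{amplifier of size $M$} is a pair of nodes that incur $M$ toward each other. An inflow $w$ makes it pay at most $w/\eps$ in total, with equality if $M\ge w/\eps$.

For parts 2 and 3, the upper bound in the NO case holds for all fractional schedules. The schedule in the YES case gives each node either nothing or its full cap. Multiplying all data by a common denominator therefore gives the same gap for discrete interventions.

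\subsubsection{One Round}

For every $\delta>0$ the following problem is NP-hard (\cite{Fei98}; see also \cite{DV12}). Given $N$ elements, an integer $k$, and a family of sets of size $N/k$, distinguish whether some $k$ sets cover all elements, or every $k$ sets cover at most a $1-1/e+\delta/2$ fraction of them.

Each set becomes a node with cap $1$ that incurs $k/N$ toward each of its elements. Each element incurs $\beta k/N$ toward an amplifier of size $k/\eps$. Let $B=k$. A funded set pays $1$ and makes all of its elements solvent. If $k'\le k$ sets are funded and cover a fraction $f$ of the elements, the value is $k'+f\beta k/\eps$. This equals $k/\eps$ in the YES case. In the NO case it is at most $(1-\beta/e+\delta/2)\,k/\eps$.

\subsubsection{Two Rounds}

A \emph{projection game} consists of a biregular bipartite multigraph $(X,Y,E)$ and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling of $X$ by $\Sigma$ and of $Y$ by $\Gamma$ satisfies $e$ if $\pi_e$ maps the left label to the right label. The value of the game is the largest fraction of edges that can be satisfied. For every $s_0>0$ there are constant-size alphabets for which it is NP-hard to distinguish value $1$ from value at most $s_0$ \cite{ALM98,Raz98}.

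For $\xi:X\times\Sigma\to\mathbb R_{\ge0}$ and an edge $e$ with left endpoint $u$, write $\xi_e(a)=\sum_{\sigma:\pi_e(\sigma)=a}\xi(u,\sigma)$.

\begin{lemma}\label{lem:game}
For all fixed $\delta,\gamma>0$, it is NP-hard to distinguish projection games of value $1$ from those in which every $\xi\ge0$ with $\sum_{u,\sigma}\xi(u,\sigma)\le|X|$ satisfies
\[
\E\,\big|\{a\in\Gamma:\xi_e(a)\ge\delta\text{ and }\xi_{e'}(a)\ge\delta\}\big|\le\gamma .
\]
Here $e,e'$ are independent uniform edges at a uniform vertex $v\in Y$.
\end{lemma}

\begin{proof}
Start from a game with left side $X_0$ and value $1$ or at most $s_0$. Let $X=X_0^J$ for a constant $J$, and label tuples by tuples of labels. For each $u\in X$, each $j\in[J]$ and each old edge at $u_j$, add an edge at $u$ that applies the old constraint to coordinate $j$. The new game is biregular. Its value is unchanged, because for a fixed labeling of $Y$ each coordinate can be labeled separately.

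For $F:X\to\mathbb R$, let $\bar F(v)$ be the average of $F$ over the edges at $v$. Let $F_j(u_0)=\E[F\mid u_j=u_0]-\E F$. Orthogonality gives $\sum_j\E F_j^2\le\E F^2$. Also, $\bar F(v)-\E F$ is the average of $F_j(u_0)$ over $j$ and the old neighbors $u_0$ of $v$. By Jensen's inequality,
\begin{equation}\label{eq:mix}
\E\bar F^2\le(\E F)^2+\E F^2/J .
\end{equation}

Now suppose the value is at most $s_0$. Let $M(u)=\sum_\sigma\xi(u,\sigma)$, so that $\E M\le1$. Call $u$ \emph{light} if $M(u)\le J$, and \emph{heavy} otherwise. Let $u,u'$ be the left endpoints of $e,e'$.

The count in the lemma is at most $\delta^{-2}\sum_a\xi_e(a)\xi_{e'}(a)$. Label each light $u$ at random, giving it $\sigma$ with probability at least $\xi(u,\sigma)/J$. Independently, let each $v$ choose a random edge $e'$ and, if $u'$ is light, take label $a$ with probability at least $\xi_{e'}(a)/J$. This labeling satisfies at most an $s_0$ fraction of the edges. So the pairs with both endpoints light contribute at most $J^2s_0/\delta^2$ to the expectation.

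The count is also at most $\sqrt{M(u)M(u')}/\delta$. Let $F=\sqrt M$ on heavy vertices and $F=0$ elsewhere. Then $\E F\le J^{-1/2}$ and $\E F^2\le1$, so $\E\bar F^2\le2/J$ by \eqref{eq:mix}. Since $u,u'$ are independent given $v$, Cauchy--Schwarz gives $\E[F(u)\sqrt{M(u')}]\le\sqrt{2/J}$. So the pairs with a heavy endpoint contribute at most $(2/\delta)\sqrt{2/J}$. Choose $J$ large, and then $s_0$ small.
\end{proof}

\noindent\emph{Parameters.} Fix an integer $k\ge10$, and put $\delta=1/k$ and $\lambda=1+\delta(1-5\delta)$. Let $K$ be the least integer with $\lambda^{-K}\le\delta$. Then $K\delta\ge K\ln\lambda\ge1$. Let $m=qK$ be the least multiple of $K$ with $\lambda^{m-1}\ge1/\eps$. Thus
\begin{equation}\label{eq:length}
\delta m=(1+O(\delta))\ln(1/\eps)+O_\delta(1).
\end{equation}
We take $\eps$ small enough that $\beta^{m+1}\ge1-\delta$. Apply Lemma~\ref{lem:game} with $\gamma=\eps/k^2$.

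\medskip\noindent\emph{Construction.} A \emph{test} is a tuple $\tau=(v;e_1,\dots,e_k)$ of edges at a vertex $v\in Y$, with repetition allowed. Let $N$ be the number of tests. For each test $\tau$ and each $a\in\Gamma$ there is a \emph{strand} $(\tau,a)$, made of relay nodes $r_1,\dots,r_k$ and path nodes $w_0,\dots,w_m$. There is also a \emph{label node} $(u,\sigma)$ for each $u\in X$ and $\sigma\in\Sigma$. Let $\omega=K\delta/(k\beta)$. The debts of round $1$ are as follows.
\begin{compactitem}
\item For $1\le j\le m$, node $w_j$ incurs $\delta\beta^{q-\lceil j/K\rceil}$ toward $w_{j-K}$. If $j\le K$, this debt is external instead.
\item Each relay incurs $\omega/K$ toward each of $w_{m-K+1},\dots,w_m$.
\item For each test $\tau$ and each position $j$ at which $e_j$ has left endpoint $u$, node $(u,\sigma)$ incurs $\omega/\beta$ toward relay $r_j$ of strand $(\tau,\pi_{e_j}(\sigma))$.
\end{compactitem}
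By biregularity, every label node has total debt $\Lambda=Nk\omega/(\beta|X|)$. The debts of round $2$ are as follows.
\begin{compactitem}
\item One amplifier of size $N/\eps$ is created. One of its nodes serves as $w_{m+1}$ for every strand.
\item For $0\le j\le m$, node $w_j$ incurs $1$ toward $w_{j+1}$.
\item Each label node incurs an external debt $\Lambda/\eps$.
\end{compactitem}
Label nodes have cap $\Lambda$, and the nodes $w_0$ have cap $1$. The budget is $B=|X|\Lambda=NK\delta/\beta^2\ge N$.

Given a schedule, let $\xi(u,\sigma)=Z_{(u,\sigma)}(1)/\Lambda$, so that $\sum\xi\le|X|$. In round $1$ the nodes $w_0$ have no debt. Relay $r_j$ of strand $(\tau,a)$ receives $\omega\,\xi_{e_j}(a)$ and owes $\omega$. It follows that each of $w_1,\dots,w_m$ pays the same fraction
\[
\theta=\frac1k\sum_{j=1}^k\min\{1,\xi_{e_j}(a)\}
\]
of its first-round debt.

\medskip\noindent\emph{YES case.} In round $1$, fully fund the label nodes of a satisfying labeling. Each test then has a strand with $\theta=1$. In round $2$, give $1$ to node $w_0$ of each of these $N$ strands. The amplifier receives $N\beta^{m+1}$, so $\OPT\ge(1-\delta)N/\eps$.

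\medskip\noindent\emph{NO case.} The first-round network is acyclic, and its paths have at most $q+2$ nodes. So $R(1)\le(q+2)B$ by Lemma~\ref{lem:static}(b).

Call a strand \emph{open} if $\xi_{e_j}(a)\ge\delta$ for at least two positions $j$, and \emph{closed} otherwise. By Lemma~\ref{lem:game}, at most $k^2\gamma N=\eps N$ strands are open. A closed strand has $\theta\le2\delta$. So each of its nodes $w_j$ with $j\ge1$ carries over a debt $\eta_j\in[\delta(1-3\delta),\delta]$.

Split $Z(2)$ into three parts. By Lemma~\ref{lem:static}(c), $R(2)$ is at most the sum of the rewards that the parts earn separately.

\begin{compactenum}
\item \emph{Cash at label nodes.} These nodes now owe at most an $\eps$ fraction of their debt internally, so their depth is at most $2$. The reward is at most $2B$.
\item \emph{Cash at open strands.} It totals at most $\eps N$, so the reward is at most $N$.
\item \emph{Cash at closed strands.} With this part alone, label nodes and relays pay nothing. Consider a closed strand with cash $z$ at $w_0$. Let $x_j$ be the payment of $w_j$, and let $\Phi=\sum_{j=1}^m\lambda^{j-1}x_j$. Node $w_j$ sends at most a $1/(1+\eta_j)$ share of its payment to $w_{j+1}$, and at most an $\eta_j/(1+\eta_j)$ share to $w_{j-K}$. No node pays more than it receives, so
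\[
\Phi\le z+\Phi\,\max_j\frac{\lambda+\eta_j\lambda^{-K}}{1+\eta_j}\le z+\Big(1-\frac{\delta^2}2\Big)\Phi .
\]
The last step uses $\lambda^{-K}\le\delta$ and $\eta_j(1-\delta)-\delta(1-5\delta)\ge\delta^2$. Hence $\Phi\le2z/\delta^2$. The strand pays at most $z+\Phi$. It sends at most $x_m\le\eps\Phi$ to the amplifier, which adds at most $\Phi$. Over all closed strands the reward is at most $5B/\delta^2$.
\end{compactenum}

Every feasible schedule therefore has value at most $qB+O_\delta(N)=N(\delta m/\beta^2+O_\delta(1))$. By \eqref{eq:length}, the ratio between the NO and YES values is at most $(1+O(\delta))\,\eps\ln(1/\eps)+O_\delta(\eps)$. Taking $k$ large and then $\eps$ small proves part 2.

\subsubsection{Three or More Rounds}

There is a rational constant $\gamma\in(0,1)$ for which the following problem is NP-hard \cite{AK00,CC06}. Given a cubic graph on $\nu$ vertices and an integer $k\le\nu$, distinguish whether it has a vertex cover of size $k$, or every vertex cover has size at least $k+3\gamma\nu$. Put $W=\beta\gamma\nu$.

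\medskip\noindent\emph{A switch.} Create nodes $v,v'$ for each vertex, a node $e$ for each edge, and two nodes $s,s'$. Each $v$ has cap $5/\beta$, and $B=5k/\beta$.
\begin{compactitem}
\item In round $1$, each $v$ incurs $1/\beta$ toward each of its three edges and $2/\beta$ toward $v'$. Each $e$ incurs $1$ toward $s$.
\item In round $2$, each $v$ has assets $5/\beta$ and each $e$ has assets $1$. Each $v'$ incurs $1$ toward $s$, and $s$ incurs $\beta(\nu-k)+W$ toward $s'$.
\item In round $3$, node $s$ has assets $\beta(\nu-k)+W$.
\end{compactitem}
The nodes $v$ are solvent from round $2$ on, so only the first intervention matters. Let $\xi_v=\beta Z_v(1)/5\in[0,1]$, so that $\sum_v\xi_v\le k$. In round $2$, node $v'$ pays $\min\{1,2(1-\xi_v)\}$ and the edge $uv$ pays $(1-\xi_u-\xi_v)^+$. Thus $s$ receives
\[
\beta\Big(\nu-\sum_v\xi_v+\Psi\Big),\qquad\text{where}\quad
\Psi=\sum_v\min\{\xi_v,1-\xi_v\}+\sum_{uv}(1-\xi_u-\xi_v)^+ .
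\]

In the YES case, let $\xi$ be the indicator of a cover of size $k$. Then $\Psi=0$, so $s$ is left with debt $W$. It pays this in round $3$, and $s'$ receives $\beta W$.

For any $\xi$, the set $\{v:\xi_v\ge1/3\}$ has size at most $k+2\sum_v\min\{\xi_v,1-\xi_v\}$. Each edge it misses has $1-\xi_u-\xi_v>1/3$. Adding an endpoint of each such edge gives a cover of size at most $k+3\Psi$. So in the NO case $\Psi\ge\gamma\nu$ for every schedule. Then $s$ clears its debt in round $2$, and $s'$ receives nothing in round $3$.

Since $\beta\ge1/2$, the debts created so far total $O(\nu)$.

\medskip\noindent\emph{The case $T\in\{3,4\}$.} In round $3$, make $s'$ one node of an amplifier of size $W/\eps$. A fourth round, if there is one, brings no new debts or assets. The value is at least $\beta W/\eps$ in the YES case and $O(\nu)$ in the NO case. The ratio is $O(\eps)$, as required.

\medskip\noindent\emph{The case $T\ge5$.} Let $m=T-4$, $W_j=\beta^{j+1}W$ and $S=\sum_{j=1}^mW_j$. Add nodes $u_1,\dots,u_{m+2}$ with the following data.
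\begin{compactitem}
\item Node $s'$ incurs $\beta W$ toward $u_1$ in round $3$, and has assets $\beta W$ in round $4$.
\item For $j\in[m]$, node $u_j$ incurs $W_j$ toward $u_{j+1}$ in round $4$.
\item For $j\in[m]$, in round $T+1-j$, node $u_j$ has assets $W_j$ and node $u_{j+1}$ incurs $S/\eps$ toward $u_{j+2}$.
\item In round $5$, node $u_{m+2}$ incurs $S/\eps$ toward $u_{m+1}$.
\end{compactitem}

In the NO case, $s'$ pays in round $4$, and this payment clears $u_1,\dots,u_m$ exactly. When the assets of $u_j$ arrive it has no debt, since its next debt, if any, comes one round later. So nothing is paid after round $4$, and the value is at most $S+O(\nu)$.

In the YES case, $s'$ pays in round $3$, before $u_1$ has any debt, and nothing is paid in round $4$. So $u_j$ still owes $W_j$ in round $T+1-j$, and pays it from its assets. By then each of $u_{j+1},\dots,u_{m+2}$ has incurred $S/\eps$. That is enough to pass on all the money it ever receives. The round earns $W_j/\eps$, and the value is at least $S/\eps$.

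Finally, $S=\beta^2W(1-\beta^m)/\eps=\Omega(\nu\min\{T,1/\eps\})$. The ratio between the two cases is therefore at most $\eps\,(1+O(1/T+\eps))$. In both constructions each node always splits its new debts in the same proportions. This proves part 3.

\subsubsection{Strictly Positive External Liabilities}

The instance for $T=1$ already has $b_i>0$ for all $i$. For the other instances, give every node an extra debt $\eta$ in every round. Make it external in part 2, and split it in the node's fixed proportions in part 3. We check that this changes all values negligibly.

A node with liability vector $p_i$ and total funds $f_i$ pays the vector $p_i\min\{1,f_i/P_i\}$. In the $\ell_1$ norm, this map is $2$-Lipschitz in $p_i$ and $1$-Lipschitz in $f_i$, and its internal part is $\beta$-Lipschitz in $f_i$. Consider two networks with equal assets whose liabilities differ by $D$ in $\ell_1$. Their funds satisfy $\|f-f'\|_1\le\beta\|f-f'\|_1+2D$. So their payments differ by at most $4D/\eps$, and their carried-over debts by at most $5D/\eps$.

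By induction over the rounds, the value of every schedule changes by $O_{\beta,T}(n\eta)$. An inverse-polynomial $\eta$ therefore preserves the gaps, up to the slack in $\delta$ and $C$. After clearing denominators, $B$ is still polynomially bounded. \qed

\end{document}
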